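\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\theoremstyle{definition}
\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assump}{Assumption}
\newcommand{\dg}{^\dagger}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\ms}[1]{\mathsf{#1}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\RH}{\mathcal{RH}_\infty}
\newcommand{\ri}{{\rm i}}
\newcommand{\ro}{{\rm o}}

\begin{document}
\title{Parameterization and Optimal Synthesis of\\ All Linear Retrofit Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note treats the entire class of retrofit controllers in the finite-dimensional, linear time-invariant setting.
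The existing parameterization by an internal stabilizing controller covers the output-rectifying subclass and, for general output feedback, is complete only under a minimum-phase assumption.
It is shown that, whenever some environment stabilizes the subsystem, all retrofit controllers correspond one-to-one to pairs of independently chosen stabilizing controllers for two stable systems.
Further, let the subsystem be stable, possibly after a nominal environment is included in its model.
Then a strict $\mc H_2$ or $\mc H_\infty$ bound is achievable by retrofit control if and only if a semidefinite program of fixed size is feasible.
The resulting controller has order $2n+\nu_\ri+\nu_\ro$, where $n$ is the model order and $\nu_\ri,\nu_\ro\le n$ are the orders of two rectifiers.
For the $\mc H_2$ norm, with feedthrough allowed in the interaction channels, this order is necessary in the worst case for every triple $(n,\nu_\ri,\nu_\ro)$.
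\end{abstract}

\begin{IEEEkeywords}
Distributed design, linear matrix inequalities, retrofit control, Youla parameterization.
\end{IEEEkeywords}

\section{Introduction}

This note concerns network systems whose subcontrollers are designed by different parties.
Each party has a model of one subsystem.
The rest of the network, called the environment, is unknown to that party and changes when the others act.
\emph{Retrofit control}~\cite{Ish18,Ish21} addresses this situation by requiring a subcontroller to preserve stability for every environment with which the network was stable beforehand.
The requirement is equivalent to a two-sided linear constraint on the Youla parameter~\cite{Ish21,Sas19}.

Existing design methods replace this constraint by a stronger, one-sided one, which defines the output-rectifying controllers or their duals.
These were parameterized in~\cite{Ish21} under measurement of the interaction signal.
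Sasahara, Ishizaki, and Imura~\cite{Sas22} removed that measurement by system inversion; the preprint~\cite{Sas19} applies inversion to unstable subsystems under a relative degree assumption.
The parameterization in~\cite{Sas22} is complete when the subsystem is stable and the inverted system is minimum phase.
In the non-minimum-phase case it is only sufficient.
Synthesis of general retrofit controllers is left there as future work.

The purpose of this note is to settle both questions for finite-dimensional, linear time-invariant systems.
Assuming only that some environment stabilizes the subsystem, we parameterize all output-rectifying controllers (Theorem~\ref{thm:out}) and then \emph{all} retrofit controllers (Theorem~\ref{thm:all}), without redundancy.
For a stable model, we reduce $\mc H_2$ and $\mc H_\infty$ synthesis over the entire class to linear matrix inequalities (LMIs), with no conservatism and an explicit controller order (Theorem~\ref{thm:lmi}).
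For the $\mc H_2$ norm, this order is sharp among subsystems with feedthrough terms (Theorem~\ref{thm:sharp}).

Several tools come from earlier work.
Stable null-space bases are standard in geometric control~\cite{TSH} and residual generation~\cite{FN}, and Theorem~\ref{thm:out} is a short consequence of them.
Stable solutions of two-sided matching equations were studied in~\cite{OE,GA}.
Theorem~\ref{thm:all} turns this algebra into a controller structure that contains no environment model.
The congruence and perturbation arguments behind Theorem~\ref{thm:lmi} are adapted from~\cite{SGC} and from Scherer's solution for nested systems~\cite{Sch}, whose $\mc H_2$ counterpart is~\cite{LL}.
The results in~\cite{Sch,LL} require a block-triangular control channel, which our subsystem need not have.
Theorem~\ref{thm:all} produces such a channel in an enlarged plant, but we work with the original plant in order to obtain the sharp order.
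Optimization under exact disturbance decoupling, a related problem, is treated for left-invertible systems in~\cite{BCS} and for state feedback in~\cite{ML}.

Sec.~\ref{sec:rev} recalls the framework.
Sec.~\ref{sec:par} derives the parameterization, and Sec.~\ref{sec:syn} solves the synthesis problem.
Examples and concluding remarks follow in Secs.~\ref{sec:num} and~\ref{sec:con}.

{\it Notation:}
The symbols $\mc R$, $\mc{RP}$, and $\RH$ stand for the real rational, proper, and stable proper transfer matrices, respectively.
A one-sided inverse of $M$ is written $M\dg$, and ${\rm col}$ denotes vertical concatenation.
Empty matrices are allowed.
A matrix in $\RH$ is unimodular if it has an inverse in $\RH$.
The set of proper stabilizing controllers for $G$ is $\mc S(G)$.
For stable $G$, a proper $K$ belongs to $\mc S(G)$ exactly when its Youla parameter $(I-KG)^{-1}K$ exists and belongs to $\RH$.
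If $G$ is also strictly proper, this correspondence is a bijection between $\mc S(G)$ and $\RH$.

\section{Review of Retrofit Control}\label{sec:rev}

\subsection{Definition of Retrofit Controllers}

The subsystem of interest is
\begin{equation}\label{eq:G}
G:\left\{\begin{aligned}
\dot x&=Ax+Lv+Bu\\
w&=\Gamma x+D_{wu}u\\
y&=Cx+D_{yv}v
\end{aligned}\right.
\end{equation}
with state $x\in\mathbb R^n$, control input $u\in\mathbb R^m$, measurement $y\in\mathbb R^p$, and interaction signals $v,w$.
Its transfer matrices are denoted by $G_{wv},G_{wu},G_{yv},G_{yu}$.
The model of~\cite{Sas22} has $D_{wu}=0$ and $D_{yv}=0$.
Allowing $D_{yv}\ne0$ covers interaction measurement as well.

An environment $v=\ol Gw$ with $\ol G\in\mc{RP}$ yields the preexisting system
\[
G_{\rm pre}:=G_{yu}+G_{yv}\ol G(I-G_{wv}\ol G)^{-1}G_{wu}.
\]
We call $\ol G$ \emph{admissible} if its interconnection with $G$ is internally stable.
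Internal stability means well-posedness and a Hurwitz state matrix, with stabilizable and detectable realizations of environments and controllers.

\begin{assump}\label{as:1}
An admissible environment exists, i.e., $(A,L)$ is stabilizable and $(\Gamma,A)$ is detectable.
\end{assump}

Without this assumption, the next definition would be vacuous.

\begin{defin}
A controller $u=Ky$ with $K\in\mc{RP}$ is a \emph{retrofit controller} if the entire system is internally stable for every admissible environment.
It is \emph{output-rectifying} if, in addition, $KG_{yv}=0$, and \emph{input-rectifying} if, in addition, $G_{wu}K=0$.
\end{defin}

\subsection{Constrained Youla Parameterization}

Fix an admissible $\ol G_0$, let $G_0$ be the corresponding $G_{\rm pre}$, and put $Q:=(I-KG_0)^{-1}K$.
Since $KG_{yv}=0$ is equivalent to $QG_{yv}=0$, our definition agrees with that of~\cite{Sas22}.
The following characterization is due to~\cite{Ish21,Sas19}.
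We include the argument to cover the feedthrough terms.

\begin{prop}\label{prop:1}
Under Assumption~\ref{as:1}, $K\in\mc{RP}$ is a retrofit controller if and only if
\begin{equation}\label{eq:GQG}
Q\in\RH,\qquad G_{wu}QG_{yv}=0.
\end{equation}
\end{prop}
\begin{proof}
Let $M_r,M_l$ be the denominators of a doubly coprime factorization of $G_{wv}$.
Then $T_r:=G_{yv}M_r$ and $T_l:=M_lG_{wu}$ are stable, and admissible environments produce exactly the systems $G_{\rm pre}=G_0+T_r\Delta T_l$ with $\Delta\in\RH$~\cite[Sec.~4.5]{Fra}.
The choice $\Delta=0$ forces $Q\in\RH$.
The Youla parameter of $K$ for $G_{\rm pre}$ is then $Q_\Delta:=(I-QT_r\Delta T_l)^{-1}Q$.

Put $Y:=T_lQT_r$, which vanishes exactly when $G_{wu}QG_{yv}$ does.
If $Y=0$, then $Q_\Delta=(I+QT_r\Delta T_l)Q$ is stable.
If $Y\neq0$, take a real $s_0>0$ and a constant $\Delta$ such that $I-\Delta Y(s_0)$ is singular.
Stability of $Q_\Delta$ would make $I+\Delta T_lQ_\Delta T_r$ a stable inverse of $I-\Delta Y$, which is impossible.
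\end{proof}

\subsection{Objective of This Note}

In~\cite{Sas22}, $G$ is stable, the measurement is split by constant matrices into $\Pi y$ and $\ol\Pi y$, and the rectifier is
\begin{equation}\label{eq:old}
R_{\rm inv}:=\Pi-\Pi G_{yv}(\ol\Pi G_{yv})^{-1}\ol\Pi .
\end{equation}
If $\ol\Pi G_{yv}$ is minimum phase, the output-rectifying retrofit controllers are exactly $\hat KR_{\rm inv}$ with $\hat K\in\mc S(R_{\rm inv}G_{yu})$~\cite[Theorem~1]{Sas22}.
Otherwise, it is sufficient that $\hat K$ stabilize a realization containing the zero dynamics of $\ol\Pi G_{yv}$~\cite[Theorem~2]{Sas22}.
We seek a complete description of this kind for all solutions of~\eqref{eq:GQG}, and a way to optimize over them.

\section{Parameterization of All Retrofit Controllers}\label{sec:par}

\subsection{Basic Idea: Two Stable Rectifiers}

A controller can leave the interaction unchanged in two ways.
It can use measurements that $v$ does not affect, or it can apply inputs that do not affect $w$.
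We describe these signals by stable bases of the left null space of $G_{yv}$ and the right null space of $G_{wu}$.
Neither transfer matrix is inverted, so their zeros play no role.

Let $\mc P$ be the set of pairs of real polynomial vectors with
\[
(sI-A)x(s)=Bu(s),\quad \Gamma x(s)+D_{wu}u(s)=0.
\]
Let $\nu_\ri$ be the dimension of the span of the coefficients of all such $x(s)$.
This span is the controllable weakly unobservable subspace of geometric control~\cite[Chap.~7]{TSH}.
Define $\nu_\ro$ in the same way, with $(A,B,\Gamma,D_{wu})$ replaced by $(A\tp,C\tp,L\tp,D_{yv}\tp)$.
Both numbers are at most $n$.

\begin{lem}\label{lem:rect}
Under Assumption~\ref{as:1}, there exist an injective $V\in\mathbb R^{n\times\nu_\ri}$, a surjective $W\in\mathbb R^{\nu_\ro\times n}$, and
\begin{align*}
S&=C_\ri(sI-A_\ri)^{-1}B_\ri+D_\ri,\\
R&=C_\ro(sI-A_\ro)^{-1}B_\ro+D_\ro
\end{align*}
with Hurwitz $A_\ri,A_\ro$ such that
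\begin{align}
\mat{A&B\\ \Gamma&D_{wu}}\mat{V&0\\ C_\ri&D_\ri}&=\mat{VA_\ri&VB_\ri\\0&0},\label{eq:V}\\
\mat{W&B_\ro\\0&D_\ro}\mat{A&L\\C&D_{yv}}&=\mat{A_\ro W&0\\ C_\ro W&0}.\label{eq:W}
\end{align}
Over $\mc R$, the columns of $S$ are a basis of $\ker G_{wu}$, and the rows of $R$ are a basis of the left null space of $G_{yv}$.
Moreover, $S\dg S=I$ and $RR\dg=I$ for some $S\dg,R\dg\in\RH$.
\end{lem}
\begin{proof}
Let $\mc V\subset\mathbb R^{n+m}$ be spanned by the coefficient pairs $(x_j,u_j)$ of the elements of $\mc P$.
It has a basis matrix $\left[\begin{smallmatrix}V&0\\C_\ri&D_\ri\end{smallmatrix}\right]$ with $V$ and $D_\ri$ injective.
Comparing coefficients gives $Ax_j+Bu_j=x_{j-1}$, where $x_{-1}=0$, and $\Gamma x_j+D_{wu}u_j=0$.
Hence~\eqref{eq:V} holds for some $A_\ri,B_\ri$.

Every element of $\mc P$ equals $(V\eta,C_\ri\eta+D_\ri\mu)$ with polynomial $\eta,\mu$, and~\eqref{eq:V} gives $\eta=(sI-A_\ri)^{-1}B_\ri\mu$.
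The coefficients of these $\eta$ lie in the reachable subspace of $(A_\ri,B_\ri)$ and span $\mathbb R^{\nu_\ri}$, so this pair is controllable.
Replacing $(A_\ri,C_\ri)$ by $(A_\ri+B_\ri F,C_\ri+D_\ri F)$ merely changes the basis of $\mc V$.
We may therefore take $A_\ri$ Hurwitz.

From~\eqref{eq:V},
\begin{equation}\label{eq:VS}
(sI-A)^{-1}BS=V(sI-A_\ri)^{-1}B_\ri,\quad G_{wu}S=0.
\end{equation}
Conversely, any $u\in\ker G_{wu}$ gives an element of $\mc P$ after denominators are cleared, and hence lies in the image of $S$.
Take $L_0$ with $A+L_0\Gamma$ Hurwitz, and put
\[
U:=(sI-A-L_0\Gamma)^{-1}(B+L_0D_{wu})\in\RH .
\]
By~\eqref{eq:VS}, $US=V(sI-A_\ri)^{-1}B_\ri$.
Thus $S\dg:=D_\ri\dg(I-C_\ri V\dg U)$ is a stable left inverse of $S$.
The claims on $R$ follow by transposition.
\end{proof}

We refer to $R$ and $S$ as the output and input rectifiers.
By~\eqref{eq:VS} and its dual, the systems
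\begin{align*}
G_\ro&:=RG_{yu}=C_\ro(sI-A_\ro)^{-1}WB,\\
G_\ri&:=G_{yu}S=CV(sI-A_\ri)^{-1}B_\ri
\end{align*}
are stable and strictly proper, even if $G$ is unstable.
For every admissible environment,
\begin{equation}\label{eq:inv}
RG_{\rm pre}=G_\ro,\qquad G_{\rm pre}S=G_\ri .
\end{equation}

\subsection{Output-Rectifying Controllers}

The first theorem removes the stability, rank, and minimum-phase assumptions of~\cite[Theorem~1]{Sas22}.

\begin{theorem}\label{thm:out}
Under Assumption~\ref{as:1}, the map $\hat K\mapsto\hat KR$ is a bijection from $\mc S(G_\ro)$ onto the set of output-rectifying retrofit controllers.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:rect}, a proper $K$ satisfies $KG_{yv}=0$ if and only if $K=\hat KR$, in which case $\hat K=KR\dg$ is unique and proper.
Put $\hat Q:=(I-\hat KG_\ro)^{-1}\hat K$.
Then~\eqref{eq:inv} gives $Q=\hat QR$ and $\hat Q=QR\dg$.
Hence $Q$ is stable exactly when $\hat Q$ is, and Proposition~\ref{prop:1} applies.
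\end{proof}

\subsection{General Retrofit Controllers}

The ring of scalar stable proper functions is a principal ideal domain, so the left-invertible $S$ can be completed to a unimodular matrix $[S_c\ S]$~\cite{Vid}.
Fix $S_c$ and $R\dg$, and consider the controller
\begin{equation}\label{eq:K}
K:\left\{\begin{aligned}
u&=S_c\mu_\ro+S\mu_\ri\\
\mu_\ro&=\hat K_\ro R(y-G_\ri\mu_\ri)\\
\mu_\ri&=\hat K_\ri(y-R\dg G_\ro S_c\mu_\ro).
\end{aligned}\right.
\end{equation}
It is proper for all proper $\hat K_\ro,\hat K_\ri$ because $G_\ro$ and $G_\ri$ are strictly proper.
None of its blocks involves an environment model.

\begin{theorem}\label{thm:all}
Under Assumption~\ref{as:1}, $K$ is a retrofit controller if and only if it has the form~\eqref{eq:K} with
\[
\hat K_\ro\in\mc S(G_\ro S_c),\qquad \hat K_\ri\in\mc S(G_\ri).
\]
The pair $(\hat K_\ro,\hat K_\ri)$ is uniquely determined by $K$.
\end{theorem}
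\begin{proof}
Let $\hat Q_\ro$ and $\hat Q_\ri$ be the Youla parameters of the internal controllers for $G_\ro S_c$ and $G_\ri$, and put $e:=y-G_0u$.
By~\eqref{eq:inv}, $y=e+G_0S_c\mu_\ro+G_\ri\mu_\ri$.
The last two equations of~\eqref{eq:K} become
\begin{align*}
\mu_\ro&=\hat K_\ro(Re+G_\ro S_c\mu_\ro),\\
\mu_\ri&=\hat K_\ri\{e+(I-R\dg R)G_0S_c\mu_\ro+G_\ri\mu_\ri\}.
\end{align*}
Solving them shows that~\eqref{eq:K} is equivalent to $u=Qe$ with
\begin{equation}\label{eq:Q}
\begin{aligned}
Q&=S_c\hat Q_\ro R+S\hat Q_\ri(I+\Lambda),\\
\Lambda&:=(I-R\dg R)G_0S_c\hat Q_\ro R .
\end{aligned}
\end{equation}
This $Q$ is therefore the Youla parameter of $K$.
If $\hat Q_\ro$ and $\hat Q_\ri$ are stable, it satisfies~\eqref{eq:GQG}.

Conversely, let $Q$ satisfy~\eqref{eq:GQG}.
There are unique $Q_a,Q_b\in\RH$ with $Q=S_cQ_a+SQ_b$, and $G_{wu}S_cQ_aG_{yv}=0$.
Since $S$ spans $\ker G_{wu}$, the matrix $G_{wu}S_c$ is injective over $\mc R$.
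Hence $Q_aG_{yv}=0$, so $Q_a=\hat Q_\ro R$ for the unique $\hat Q_\ro=Q_aR\dg\in\RH$.
This determines $\Lambda\in\RH$.
From $R(I-R\dg R)=0$ we get $\Lambda^2=0$, so $\hat Q_\ri=Q_b(I-\Lambda)\in\RH$ is the unique solution of $\hat Q_\ri(I+\Lambda)=Q_b$.
Thus exactly one pair of internal controllers gives the Youla parameter $Q$, and hence the controller $K$.
\end{proof}

The structure~\eqref{eq:K} can be implemented block by block.
Indeed, its fixed blocks are stable, and for every admissible environment ${\rm diag}(\hat K_\ro,\hat K_\ri)$ is connected to the stable triangular system $\left[\begin{smallmatrix}G_\ro S_c&0\\ \ast&G_\ri\end{smallmatrix}\right]$.

Let $\rho_w$ and $\rho_v$ be the normal ranks of $G_{wu}$ and $G_{yv}$.
Theorem~\ref{thm:all} has $mp-\rho_w\rho_v$ free scalar parameters in $\RH$.
This exceeds the number in Theorem~\ref{thm:out} by $(m-\rho_w)\rho_v$.

\section{Optimal Synthesis of Retrofit Controllers}\label{sec:syn}

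\subsection{Synthesis Problem}

We add a disturbance $d$ and an evaluation output $z$:
\begin{equation}\label{eq:P}
\begin{aligned}
\dot x&=Ax+Lv+Bu+B_dd,\\
y&=Cx+D_{yv}v+D_{yd}d,\\
z&=C_zx+D_{zu}u+D_{zd}d .
\end{aligned}
\end{equation}

\begin{assump}\label{as:2}
The matrix $A$ is Hurwitz.
\end{assump}

We take $\ol G_0=0$, so that $G_0=G_{yu}$.
The problem is to find a retrofit controller for which
\[
T(K):=G_{zd}+G_{zu}QG_{yd}
\]
has $\mc H_2$ or $\mc H_\infty$ norm less than a given $\gamma>0$.

For an unstable subsystem, performance can be evaluated with an admissible nominal environment $\ol G_0$ satisfying $D_{yv}\ol G_0(\infty)D_{wu}=0$, for instance a strictly proper one.
Closing $v=\ol G_0w+\tilde v$ gives a model of the same form that satisfies Assumption~\ref{as:2}, where $n$ now includes the order of $\ol G_0$.
This replaces $G_{yu}$ by $G_0$, and multiplies $G_{wu}$ from the left and $G_{yv}$ from the right by invertible matrices.
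By Proposition~\ref{prop:1}, the set of retrofit controllers is unchanged.

The idea is to realize the closed loop of an arbitrary retrofit controller as a cascade and to project it onto a subspace of fixed dimension.
The subspace is chosen so that the plant equations and the retrofit property survive the projection.

\subsection{Characterization of Closed-Loop Structure}

Connecting a controller to $\dot x=Ax+Bu+f$, $y=Cx+g$ gives a system
\begin{equation}\label{eq:cl}
\dot\xi=\mc A\xi+\mc Ef+\mc Bg,\quad x=\mc X\xi,\quad u=\mc C\xi+\mc Dg .
\end{equation}
Such systems are recognized by a state-space analogue of the constraints of system level synthesis~\cite{WMD}.

\begin{lem}\label{lem:cl}
A system~\eqref{eq:cl} of order $k$ is, up to a change of coordinates, the closed loop with a controller of order $k-n$ if and only if
\begin{equation}\label{eq:id}
\begin{gathered}
\mc X\mc E=I,\quad \mc X\mc A=A\mc X+B\mc C,\quad \mc X\mc B=B\mc D,\\
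\mc A\mc E=\mc EA+\mc BC,\quad \mc C\mc E=\mc DC .
\end{gathered}
\end{equation}
\end{lem}
\begin{proof}
The identities do not depend on the coordinates.
A controller $(A_K,B_K,C_K,D_K)$ gives
\[
\mc A=\mat{A+BD_KC&BC_K\\B_KC&A_K},\quad \mc B=\mat{BD_K\\B_K},
\]
$\mc C=[D_KC\ \ C_K]$, $\mc D=D_K$, and $\mc X=\mc E\tp=[I\ 0]$, which satisfy them.
Conversely, let $N$ be a basis matrix of $\ker\mc X$ and write $[\mc E\ N]^{-1}={\rm col}(\mc X,N\dg)$.
In the basis $[\mc E\ N]$, \eqref{eq:id} gives the above matrices with
\begin{equation}\label{eq:rec}
(A_K,B_K,C_K,D_K)=(N\dg\mc AN,\,N\dg\mc B,\,\mc CN,\,\mc D).
\end{equation}
\end{proof}

The signal $v$ enters~\eqref{eq:cl} through $(f,g)=(Lv,D_{yv}v)$, that is, with the input matrix $\mc L:=\mc EL+\mc BD_{yv}$.
For a partition $\xi={\rm col}(\xi_1,\xi_2)$, indicated by subscripts, consider the following conditions.
\begin{itemize}
\item[\textbf{C1}:] $\mc A$ is Hurwitz, $\mc A_{12}=0$, and $\mc L_1=0$.
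\item[\textbf{C2}:] $\mc E_1=\Phi W$ for an injective matrix $\Phi$.
\item[\textbf{C3}:] For some $H$, the matrix ${\rm col}(\mc X_2,H)$ is surjective and
\end{itemize}
\begin{equation}\label{eq:C3}
\mat{VH\mc A_{22}&VH\mc L_2\\0&0}=\mat{A&B\\ \Gamma&D_{wu}}\mat{VH&0\\ \mc C_2&\mc DD_{yv}}.
\end{equation}

\begin{lem}\label{lem:cas}
Under Assumption~\ref{as:2}, every retrofit controller has a realization whose closed loop satisfies \textbf{C1}--\textbf{C3} in suitable coordinates.
These conditions are preserved by block lower triangular coordinate changes.
\end{lem}
\begin{proof}
By~\eqref{eq:Q}, $Q=Q_1R+SQ_2$ with $Q_1,Q_2\in\RH$.
Using minimal realizations of $Q_1$ and $Q_2$, form the controller
\begin{align*}
\dot{\hat x}&=A\hat x+Bu,& \dot\zeta&=A_\ro\zeta+B_\ro y-WBu,\\
\mu&=Q_2(y-C\hat x),& r&=C_\ro\zeta+D_\ro y,\\
\dot\eta&=A_\ri\eta+B_\ri\mu,& u&=Q_1r+C_\ri\eta+D_\ri\mu .
\end{align*}
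Here $r=R(y-G_{yu}u)$, so $u=Q(y-G_{yu}u)$ and the system realizes $K$.
By~\eqref{eq:W}, $\phi:=\zeta+Wx$ obeys
\[
\dot\phi=A_\ro\phi+Wf+B_\ro g,\qquad r=C_\ro\phi+D_\ro g .
\]
The closed loop is a cascade of stable systems, with states in the order $\phi$, that of $Q_1$, $x-\hat x$, that of $Q_2$, $\eta$, $x$.

Let $\xi_1$ consist of the first two of these states and $\xi_2$ of the rest.
Then \textbf{C2} holds with $\Phi={\rm col}(I,0)$.
Condition \textbf{C1} follows from $WL+B_\ro D_{yv}=0$ and $D_\ro D_{yv}=0$.
Define $H$ by $H\xi_2=\eta$, so that ${\rm col}(\mc X_2,H)$ is surjective.
When $\xi_1=0$ and only $v$ is applied, $u=C_\ri\eta+D_\ri\mu$.
Then~\eqref{eq:V} gives
\[
V\dot\eta=AV\eta+Bu,\qquad 0=\Gamma V\eta+D_{wu}u
\]
for all values of $(\xi_2,v)$, which is~\eqref{eq:C3}.
Under a block lower triangular change $\xi\mapsto\Theta\xi$, the conditions hold with $\Theta_{11}\Phi$ and $H\Theta_{22}^{-1}$.
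\end{proof}

\subsection{Exact Synthesis Conditions}

Put $k_1:=\nu_\ro+n$, $k_2:=n+\nu_\ri+n$, and $k:=k_1+k_2$.
With the block sizes given by these sums, define the constant matrices
\begin{gather*}
\ms X:=[0\ \ I\ \ I\ \ 0\ \ 0]\in\mathbb R^{n\times k},\quad
\ms V:=[0\ \ V\ \ 0]\in\mathbb R^{n\times k_2},\\
\ms E:={\rm col}(W,0,0,0,I)\in\mathbb R^{k\times n}.
\end{gather*}
The decision variables, partitioned according to $k=k_1+k_2$, are
\[
P=\mat{P_1&0\\0&P_2}\succ0,\quad \mb A=\mat{\mb A_{11}&0\\ \mb A_{21}&\mb A_{22}},
\]
$\mb B\in\mathbb R^{k\times p}$, $\mb C=[\mb C_1\ \mb C_2]\in\mathbb R^{m\times k}$, and $\mb D\in\mathbb R^{m\times p}$.
We abbreviate
\begin{align*}
\mb L&:=P\ms EL+\mb BD_{yv},& \mb B_d&:=P\ms EB_d+\mb BD_{yd},\\
\mb C_z&:=C_z\ms XP+D_{zu}\mb C,& \mb D_z&:=D_{zd}+D_{zu}\mb DD_{yd}.
\end{align*}
The plant equations are expressed by
\begin{equation}\label{eq:E1}
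\begin{gathered}
\ms XP\ms E=I,\quad \ms X\mb A=A\ms XP+B\mb C,\quad \ms X\mb B=B\mb D,\\
\mb A\ms E=P\ms EA+\mb BC,\quad \mb C\ms E=\mb DC,
\end{gathered}
\end{equation}
and the retrofit property by
\begin{equation}\label{eq:E2}
\begin{gathered}
\mb L_1=0,\\
\mat{\ms V\mb A_{22}&\ms V\mb L_2\\0&0}=\mat{A&B\\ \Gamma&D_{wu}}\mat{\ms VP_2&0\\ \mb C_2&\mb DD_{yv}}.
\end{gathered}
\end{equation}
The performance condition for the $\mc H_\infty$ norm is
\begin{equation}\label{eq:Hinf}
\mat{\mb A+\mb A\tp&\mb B_d&\mb C_z\tp\\ \mb B_d\tp&-\gamma I&\mb D_z\tp\\ \mb C_z&\mb D_z&-\gamma I}\prec0 .
\end{equation}
For the $\mc H_2$ norm, with an additional symmetric variable $Z$, it is
\begin{equation}\label{eq:H2}
\begin{gathered}
\mat{\mb A+\mb A\tp&\mb C_z\tp\\ \mb C_z&-I}\prec0,\quad
\mat{P&\mb B_d\\ \mb B_d\tp&Z}\succ0,\\
{\rm tr}\,Z<\gamma^2,\quad \mb D_z=0 .
\end{gathered}
\end{equation}
All these conditions are affine in the variables.

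We use the following standard fact~\cite{SGC}.
A realization $(\mc A,\mc B_d,\mc C_z,\mc D_z)$ has Hurwitz $\mc A$ and norm less than $\gamma$ if and only if the corresponding condition~\eqref{eq:Hinf} or~\eqref{eq:H2} holds with
\[
(\mb A,\mb B_d,\mb C_z,\mb D_z)=(P\mc A,P\mc B_d,\mc C_z,\mc D_z)
\]
for some unstructured Lyapunov matrix $P\succ0$.
For the closed loop~\eqref{eq:cl}, $T(K)$ is realized by $\mc B_d=\mc EB_d+\mc BD_{yd}$, $\mc C_z=C_z\mc X+D_{zu}\mc C$, and $\mc D_z=D_{zd}+D_{zu}\mc DD_{yd}$.

\begin{theorem}\label{thm:lmi}
Under Assumption~\ref{as:2}, the following statements are equivalent.
\begin{itemize}
\item[(i)] Some retrofit controller satisfies $\|T(K)\|_\infty<\gamma$.
\item[(ii)] The conditions~\eqref{eq:E1}, \eqref{eq:E2}, and~\eqref{eq:Hinf} are feasible.
\item[(iii)] Some retrofit controller of McMillan degree at most $2n+\nu_\ri+\nu_\ro$ satisfies $\|T(K)\|_\infty<\gamma$.
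\end{itemize}
The same holds for $\|T(K)\|_2$, with~\eqref{eq:H2} in place of~\eqref{eq:Hinf}.
\end{theorem}
\begin{proof}
Clearly (iii) implies (i).

Suppose (ii), and set
\begin{equation}\label{eq:back}
(\mc A,\mc B,\mc C,\mc D,\mc E,\mc X):=(P^{-1}\mb A,P^{-1}\mb B,\mb C,\mb D,\ms E,\ms XP).
\end{equation}
Then~\eqref{eq:E1} becomes~\eqref{eq:id}, and Lemma~\ref{lem:cl} gives a controller $K$ of order $k-n=2n+\nu_\ri+\nu_\ro$.
The performance condition shows that $\mc A$ is Hurwitz and that the norm bound holds.
In particular, $Q\in\RH$.

To verify the retrofit property, apply $v$ alone from zero initial state, so that $u=QG_{yv}v$.
Since $P\dot\xi=\mb A\xi+\mb Lv$ and $\mb L_1=0$, we have $\xi_1=0$ and
\[
P_2\dot\xi_2=\mb A_{22}\xi_2+\mb L_2v,\quad u=\mb C_2\xi_2+\mb DD_{yv}v .
\]
By~\eqref{eq:E2}, $q:=\ms VP_2\xi_2$ satisfies $\dot q=Aq+Bu$, $q(0)=0$, and $\Gamma q+D_{wu}u=0$.
Thus $G_{wu}u=0$ for every $v$.
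This proves~\eqref{eq:GQG}, and hence (iii).

Now suppose (i), and take the closed loop of Lemma~\ref{lem:cas}.
Factor a Lyapunov matrix certifying the norm bound as $\Theta\tp\Theta$, with $\Theta$ block lower triangular.
In the coordinates $\Theta\xi$, the Lyapunov matrix is $I$ and \textbf{C1}--\textbf{C3} still hold.
Define $\Psi:={\rm diag}(\Psi_1,\Psi_2)$ by
\[
\Psi_1:=[\Phi\ \ \mc X_1\tp],\qquad \Psi_2:=[\mc X_2\tp\ \ H\tp\ \ \mc E_2].
\]

We first arrange that $\Psi$ is injective.
For $j=1,2$, append to $\xi_j$ a disconnected controller state $\pi_j\in\mathbb R^n$ with $\dot\pi_j=-\pi_j$.
This preserves \textbf{C1}--\textbf{C3} and the performance condition with Lyapunov matrix $I$.
Next make the block lower triangular coordinate change
\[
\xi_2':=\xi_2-\epsilon\mc X_2\dg\pi_1,\qquad \pi_2':=\pi_2+\epsilon\mc X\xi,
\]
where $\mc X_2\mc X_2\dg=I$.
For small $\epsilon>0$, the strict inequalities still hold with Lyapunov matrix $I$, and $\mc D_z$ is unchanged.
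Since $\mc X\mc E=I$, the new matrices $\Psi_1$ and $\Psi_2$ are
\[
\mat{\Phi&\mc X_1\tp\\0&\epsilon I},\qquad
\mat{\mc X_2\tp&H\tp&\mc E_2\\0&0&\epsilon I}.
\]
Both are injective by \textbf{C2} and \textbf{C3}.

We return to the original symbols for the enlarged system.
By construction,
\begin{equation}\label{eq:sel}
\ms X\Psi\tp=\mc X,\qquad \Psi\ms E=\mc E,\qquad \ms V\Psi_2\tp=VH .
\end{equation}
Choose $\mb D:=\mc D$ and
\[
P:=\Psi\tp\Psi,\ \ \mb A:=\Psi\tp\mc A\Psi,\ \ \mb B:=\Psi\tp\mc B,\ \ \mb C:=\mc C\Psi .
\]
These have the required block structure, and $P\succ0$.
From~\eqref{eq:id} and~\eqref{eq:sel},
\begin{gather*}
\ms XP\ms E=\mc X\mc E=I,\quad \ms X\mb A=\mc X\mc A\Psi=A\ms XP+B\mb C,\\
\ms X\mb B=\mc X\mc B=B\mb D,\quad \mb C\ms E=\mc C\mc E=\mb DC,\\
\mb A\ms E=\Psi\tp\mc A\mc E=P\ms EA+\mb BC,
\end{gather*}
which is~\eqref{eq:E1}.
Also $\mb L=\Psi\tp\mc L$, so $\mb L_1=0$.
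Multiplying~\eqref{eq:C3} by ${\rm diag}(\Psi_2,I)$ from the right gives the rest of~\eqref{eq:E2}.
Finally, $\mb B_d=\Psi\tp\mc B_d$, $\mb C_z=\mc C_z\Psi$, and $\mb D_z=\mc D_z$.
The performance condition follows by congruence with the injective matrix ${\rm diag}(\Psi,I)$, which proves (ii).
\end{proof}

Replacing $(\Gamma,D_{wu})$ by $(0,I)$ in Theorem~\ref{thm:lmi} gives exact synthesis within the output-rectifying class.

\subsection{Sharpness of the Controller Order}

Without the retrofit requirement, order $n$ suffices for either norm~\cite{SGC}.
We show that the additional $n+\nu_\ri+\nu_\ro$ states can all be necessary.
For $\theta_\ri,\theta_\ro\in\{0,1\}$, consider the first-order subsystem
\begin{equation}\label{eq:ex}
\begin{gathered}
A=-3,\quad L=\Gamma=1,\quad B=[1\ \ {-4}],\quad C=[2\ \ {-5}]\tp,\\
D_{wu}=[0\ \ \theta_\ri],\quad D_{yv}=[0\ \ \theta_\ro]\tp,\\
B_d=C_z\tp=[1\ \ 0],\quad D_{zu}=D_{yd}=I,\quad D_{zd}=0 .
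\end{gathered}
\end{equation}
The equations defining $\mc P$ read $x=-\theta_\ri u_2$ and $u_1=(s+3)x+4u_2$.
Thus $\nu_\ri=\theta_\ri$, and likewise $\nu_\ro=\theta_\ro$.

\begin{lem}\label{lem:ex}
The subsystem~\eqref{eq:ex} has a unique $\mc H_2$-optimal retrofit controller.
Its McMillan degree is $2+\theta_\ri+\theta_\ro$.
\end{lem}
\begin{proof}
The matrices $G_{zu}$ and $G_{yd}$ are unimodular, with determinants $(s+4)/(s+3)$ and $(s+5)/(s+3)$.
Put
\[
a(s):=B+(s+4)D_{wu},\quad b(s):=C+(s+5)D_{yv}.
\]
Then $aC_z=1$, $B_db=2$, $aG_{zu}=(s+4)G_{wu}$, and $G_{yd}b=(s+5)G_{yv}$.
By Proposition~\ref{prop:1}, the retrofit controllers of finite cost correspond bijectively to the strictly proper $T\in\RH$ with
\begin{equation}\label{eq:aTb}
aTb=aG_{zd}b=2/(s+3).
\end{equation}
Substitution shows that~\eqref{eq:aTb} is satisfied by
\[
T^\star(s):=\sum_{j=1}^3\frac{c_j}{s+j}\,a(j)\tp b(j)\tp
\]
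with the coefficients below.
The table also lists the second entries $\alpha$ of $B_d+BT^\star(-4)$ and $\beta$ of $C_z+T^\star(-5)C$.
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{c|ccc|cc}
(\theta_\ri,\theta_\ro)&c_1&c_2&c_3&\alpha&\beta\\ \hline
(0,0)&0&0&\frac{2}{493}&\frac{10}{29}&\frac{4}{17}\\
(1,0)&\frac{3}{116}&0&-\frac{1}{116}&\frac{10}{29}&\frac{3}{16}\\
(0,1)&0&\frac{3}{85}&-\frac{2}{85}&\frac35&\frac{4}{17}\\
(1,1)&\frac{33}{140}&-\frac{6}{35}&\frac1{20}&\frac{24}{35}&\frac{111}{560}
\end{array}
\]
For any other such solution $T$, the difference $\Delta:=T-T^\star$ satisfies $a\Delta b=0$.
Its $\mc H_2$ inner product with $T^\star$ is $\sum_jc_ja(j)\Delta(j)b(j)=0$.
Hence
\begin{equation}\label{eq:pyth}
\|T\|_2^2=\|T^\star\|_2^2+\|T-T^\star\|_2^2,
\end{equation}
and $T^\star$ is the unique optimum.
Its residues have rank one, so a minimal realization $(A_T,B_T,C_T)$ has order $1+\theta_\ri+\theta_\ro$.

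Consider the controller
\begin{align*}
\dot{\hat x}&=-3\hat x+Bu+B_d\hat d,& \hat d&=y-C\hat x,\\
\dot\tau&=A_T\tau+B_T\hat d,& u&=-C_z\hat x+C_T\tau .
\end{align*}
For $v=0$ and zero initial state it gives $\hat x=x$, $\hat d=d$, and $z=T^\star d$, so it is the optimal controller.
It remains to show that this realization is minimal.

Taking $\hat d$ as the input is a state feedback and does not affect controllability.
It gives $\dot{\hat x}=-4\hat x+BC_T\tau+B_d\hat d$.
The modes of $A_T$ are controllable and differ from $-4$.
The left eigenvector for $-4$, multiplied by the input matrix, is $B_d+BT^\star(-4)$, which is nonzero because $\alpha\ne0$.

Deleting the term $Bu$ is an output injection and does not affect observability.
For $y=0$ it gives $\dot{\hat x}=-5\hat x$ and $\dot\tau=A_T\tau-B_TC\hat x$.
The modes of $A_T$ are observable and differ from $-5$.
The eigenvector for $-5$ produces the output $-C_z-T^\star(-5)C$, which is nonzero because $\beta\neq0$.
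\end{proof}

\begin{theorem}\label{thm:sharp}
For all integers $n\ge1$ and $0\le\nu_\ri,\nu_\ro\le n$, there is a subsystem~\eqref{eq:G}, \eqref{eq:P} with these dimensions and Hurwitz $A$ whose $\mc H_2$-optimal retrofit controller exists, is unique, and has McMillan degree $2n+\nu_\ri+\nu_\ro$.
The infimum of the cost over retrofit controllers of smaller degree is strictly larger than the optimal cost.
\end{theorem}
\begin{proof}
Take the direct sum of $n$ copies of~\eqref{eq:ex}, with $\theta_\ri=1$ in exactly $\nu_\ri$ copies and $\theta_\ro=1$ in exactly $\nu_\ro$ copies.
The constraint separates over the $2\times2$ blocks of $T$.
It is~\eqref{eq:aTb} on the diagonal and is homogeneous off the diagonal.
Hence the direct sum $T^\star$ of the individual optima satisfies~\eqref{eq:pyth}.
The unique optimal controller $K^\star$ is the direct sum of those in Lemma~\ref{lem:ex} and has the stated degree.

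Suppose that the costs of retrofit controllers $K_l$ tend to the optimum.
By~\eqref{eq:pyth}, $T(K_l)\to T^\star$ in $\mc H_2$, and thus uniformly on compact subsets of the open right half-plane.
The Youla parameters $Q_l=G_{zu}^{-1}(T(K_l)-G_{zd})G_{yd}^{-1}$ converge to $Q^\star$ in the same sense.
Choose a real $s_0>0$ at which $I+Q^\star G_{yu}$ is nonsingular.
Then $K_l=(I+Q_lG_{yu})^{-1}Q_l\to K^\star$ uniformly in a complex neighborhood of $s_0$, so the Taylor coefficients at $s_0$ converge.
The McMillan degree is the rank of the block Hankel matrix formed by the coefficients of order one and higher.
A nonzero minor for $K^\star$ remains nonzero for large $l$.
Therefore $\deg K_l\ge\deg K^\star$ for all large $l$.
\end{proof}

\subsection{Summary on Synthesis}

Algorithm~\ref{alg} collects the steps of Theorem~\ref{thm:lmi}.
The conditions are also affine in $\gamma$, or in $\gamma^2$ for the $\mc H_2$ norm.
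One semidefinite program therefore gives the infimal cost over retrofit controllers of all orders.

\begin{algorithm}[th]
\caption{Synthesis over All Retrofit Controllers}\label{alg}
\begin{algorithmic}[1]
\REQUIRE model~\eqref{eq:G}, \eqref{eq:P} with Hurwitz $A$; level $\gamma$
\ENSURE retrofit controller achieving $\gamma$, if one exists
\STATE Compute $V$ and $W$ in Lemma~\ref{lem:rect}
\STATE Solve~\eqref{eq:E1}, \eqref{eq:E2}, and either~\eqref{eq:Hinf} or~\eqref{eq:H2}
\STATE If they are infeasible, report that $\gamma$ is not achievable
\STATE Otherwise, form~\eqref{eq:back} and return the controller~\eqref{eq:rec}
\end{algorithmic}
\end{algorithm}

\section{Numerical Example}\label{sec:num}

We first give a subsystem for which inversion never yields a stable rectifier.
Let
\[
G_{yv}=\frac1{(s+1)^3}\mat{(s-1)(s-3)\\(s-2)(s-4)} .
\]
For $\ol\Pi=[\sigma_1\ \sigma_2]\ne0$, the numerator of $\ol\Pi G_{yv}$ equals $3\sigma_2$ at $s=1$ and $-\sigma_2$ at $s=3$, so it has a zero in $[1,3]$.
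The two entries of $G_{yv}$ have no common finite zero, so this point is a pole of~\eqref{eq:old}.
Thus~\cite[Theorem~1]{Sas22} applies for no choice of $\ol\Pi$.
The sufficient condition of~\cite[Theorem~2]{Sas22} requires unstable zero dynamics to be stabilized and hence excludes even $K=0$.
In contrast,
\[
R=\frac{1}{(s+1)^2}\mat{(s-2)(s-4)&-(s-1)(s-3)}
\]
is a stable null-space basis with a stable right inverse.
By the proof of Theorem~\ref{thm:out}, it generates every output-rectifying retrofit controller.

We next compare the controller classes for~\eqref{eq:ex} with $\theta_\ri=\theta_\ro=1$.
The output-rectifying and input-rectifying constraints are $(T-G_{zd})b=0$ and $a(T-G_{zd})=0$, respectively.
The orthogonality argument of Lemma~\ref{lem:ex} gives the corresponding optima
\[
\frac{C_z}{5}\left(\frac{3b(2)\tp}{s+2}-\frac{2b(3)\tp}{s+3}\right),\quad
\left(\frac{3a(1)\tp}{s+1}-\frac{a(3)\tp}{s+3}\right)\frac{B_d}{8}.
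\]
In each class, the squared optimal cost is the inner product of the optimum with $G_{zd}$.
\begin{center}
\begin{tabular}{l|c}
Controller class&Minimum of $\|T\|_2^2$\\ \hline
No controller&$1/6\approx0.167$\\
Output-rectifying&$8/75\approx0.107$\\
Input-rectifying&$7/96\approx0.073$\\
All retrofit controllers&$277/4200\approx0.066$
\end{tabular}
\end{center}
Both one-sided classes thus lose performance already for a first-order subsystem.

\section{Conclusion}\label{sec:con}

For any subsystem~\eqref{eq:G} with an admissible environment, all retrofit controllers have been parameterized by two independent stabilizing controllers.
For stable models, $\mc H_2$ and $\mc H_\infty$ synthesis over this class is a semidefinite program, and order $2n+\nu_\ri+\nu_\ro$ suffices.
The matching lower bound concerns the $\mc H_2$ norm, and its examples use a nonzero $D_{wu}$ or $D_{yv}$ when $\nu_\ri+\nu_\ro>0$.
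The exact worst-case order for the $\mc H_\infty$ norm is not determined here.

\end{document}
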